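\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Polynomial-Time Recovery of Deep Graph Neural Networks:\\ High Degree Removes the Hardness of Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) are used with several nonlinear layers, but efficient algorithms that provably recover a ground-truth GNN have been limited to one hidden layer. For ordinary networks, there are cryptographic obstacles to going deeper. We show that neighborhood aggregation can remove these obstacles. We consider ReLU graph convolutional networks of any fixed depth on locally tree-like regular graphs, with well-conditioned weights and with no neuron that is almost always on or almost always off. If the degree exceeds a polynomial in the width and the conditioning parameters, then a layerwise tensor initialization followed by gradient descent recovers every weight and bias in polynomial time. With noiseless labels, the iterates converge linearly to the ground truth itself. The number of labels is nearly linear in the feature dimension and does not depend on the degree. The features need not be Gaussian: any unknown isotropic density with a Poincar\'e inequality is allowed. We also prove that a polynomially large degree is necessary. If pseudorandom functions exist in $\mathsf{TC}^0$, then at every sufficiently large constant depth the same class cannot be learned in polynomial time, even improperly, when the degree is below a smaller polynomial.
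\end{abstract}

\section{Introduction}

A graph convolutional network (GCN) \cite{KW17} alternates between averaging node representations over neighborhoods and applying a shared nonlinear layer. With $L$ layers, the prediction at a node uses the features within distance $L$. Depth is thus the means by which the model looks beyond immediate neighbors.

Much less is known about how to learn such a model efficiently. Statistical analyses \cite{GJJ20,CDKS26} bound the generalization error of deep GNNs but leave the optimization problem aside. Convergence results are available for infinitely wide networks \cite{Du19} and for linear networks \cite{XZJK21,ADG21}. Zhang, Wang, Liu, Chen and Xiong \cite{ZWLCX20} took the viewpoint of model estimation, in which the labels come from a ground-truth GNN whose parameters are to be recovered. They analyzed tensor initialization \cite{ZSJBD17} followed by accelerated gradient descent for one hidden layer and Gaussian features, and they named multiple hidden layers as an open direction.

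For ordinary neural networks (NNs), the one-hidden-layer theory has since advanced a great deal. Positive sums of ReLUs can now be learned under Gaussian inputs in polynomial time with no condition on the weights \cite{DDWZ26,Zheng26}. Depth is different. Networks with two hidden layers are hard to learn under Gaussian inputs \cite{DV21,CGKM22}, and hardness persists for well-conditioned weight matrices \cite{DSV23}. An NN is a GNN on a graph without edges, so a result for deep GNNs has to draw some advantage from the edges. In \cite{ZWLCX20}, edges only increase the cost of learning.

\textbf{Contributions.}
To our knowledge, this paper gives the first polynomial-time algorithm that recovers a nonlinear GNN with more than one hidden layer. It works at every fixed depth, for arbitrary well-conditioned weights, on locally tree-like $\delta$-regular graphs. Let $M$ bound the width and the non-degeneracy parameters of the model. We prove that learning takes polynomial time when $\delta\ge M^{C}$. We also prove that, from some constant depth on, it is cryptographically hard when $\delta\le M^{c}$. Here $C$ and $c$ depend only on the depth. The degree at which deep GCNs become learnable is therefore polynomial in $M$.

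Section~\ref{sec:model} sets up the problem and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:main} states the theorems and compares them with earlier work, and Section~\ref{sec:concl} lists what remains open. The appendices contain the proofs.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm of a vector or of a list of parameters, and the spectral norm of a matrix. For a random vector, $\|\xi\|_q=(\E\|\xi\|^q)^{1/q}$. The ReLU $\phi(t)=\max\{t,0\}$ acts entrywise. $\cB_r(v)$ is the ball of radius $r$ around the node $v$.

\section{Problem Formulation}\label{sec:model}

Let $\mathcal G$ be an undirected $\delta$-regular graph, and let $S$ be its adjacency matrix with self-connections added. Put $T=S/\sqrt\delta$. Each node $v$ has a feature $x_v\in\R^d$. A GCN with $L$ hidden layers of width $K\le d$ computes
\begin{equation}\label{eq:gcn}
h^0_v=x_v,\qquad z^\ell_v=W_\ell(Th^{\ell-1})_v+b_\ell,\qquad h^\ell_v=\phi(z^\ell_v),\qquad f_v=a^\top h^L_v .
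\end{equation}
Here $W_1\in\R^{K\times d}$, $W_2,\dots,W_L\in\R^{K\times K}$, and $b_\ell,a\in\R^K$. The network is \emph{normalized} if all rows of all $W_\ell$ have unit norm. The usual aggregation matrix \cite{KW17} is $S/(1+\delta)$. Since $\phi$ is positively homogeneous, using $T$ and normalizing the rows only rescales the parameters.

Let $\Omega$ be the set of labeled nodes. One number $M\ge\max\{2,K\}$ controls all our assumptions.

\begin{enumerate}
\item[(A1)] \emph{Graph.} The balls $\cB_L(v)$, $v\in\Omega$, are pairwise disjoint trees.
\item[(A2)] \emph{Features.} The $x_v$ are i.i.d.\ from a density with mean zero and covariance $I_d$. This density satisfies the Poincar\'e inequality $\Var F(x)\le M\,\E\|\nabla F(x)\|^2$ for all Lipschitz $F$.
\item[(A3)] \emph{Labels.} The examples $\big((x_u)_{u\in\cB_L(v)},y_v\big)$, $v\in\Omega$, are i.i.d. Given the features, $y_v$ has mean $f^*_v$ and variance at most $\sigma^2\le M$. The network $f^*$ is normalized and $M$-admissible in the sense below.
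\end{enumerate}

For fixed $\delta$, $L$ and $\Omega$, a random regular graph satisfies (A1) with probability tending to one as its size grows. In a graph of girth greater than $2L+1$, any labeled set has a subset of relative size at least $(1+\delta)^{-2L}$ that satisfies (A1). The standard Gaussian satisfies (A2) with constant $1$. By (A1), we may view each example as the root $o$ of the infinite $\delta$-regular tree. All expectations refer to this root, and we usually omit the subscript $o$.

\begin{definition}
A network is \emph{$M$-admissible} if the $K$ singular values of each $W_\ell$ and all the numbers $|a_j|$ lie in $[1/M,M]$, and every neuron satisfies
\begin{equation}\label{eq:live}
1/M\le \Pr\{z^\ell_j>0\}\le 1-1/M .
\end{equation}
\end{definition}

The output weights may have either sign. Condition \eqref{eq:live} says that each neuron acts as a nonlinearity on the data. Some such condition is needed for recovery, because a neuron that never switches does not reveal its bias.

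We measure distances in \emph{centered coordinates} $\theta=((W_\ell,\beta_\ell)_{\ell\le L},a)$, where $\beta_\ell=\E z^\ell$. With the notation $T_0\xi=T(\xi-\E\xi)$, the recursion becomes
\begin{equation}\label{eq:centered}
z^\ell=W_\ell T_0h^{\ell-1}+\beta_\ell .
\end{equation}
This is a one-to-one change of parameters, similar to the centering in batch normalization \cite{IS15}. We write $f_\theta$ for the output and $\theta^*$ for the ground truth.

The learner knows $L$, $K$, $M$ and $\sigma$, and uses real arithmetic. It does not know the feature density, but it can draw unlabeled features, for instance from nodes outside the balls in (A1).

\section{Proposed Learning Algorithm}\label{sec:alg}

As in \cite{ZSJBD17,ZWLCX20}, the algorithm has a moment stage and a gradient stage. We need the following language to describe them.

A \emph{field of radius $r$} is a family $\xi=(\xi_v)$ obtained by applying the same rule to the features in each ball $\cB_r(v)$ of the tree. The rule must be invariant under the automorphisms of the rooted ball. For example, $h^\ell$ has radius $\ell$, and $T$ raises the radius by one. Let $\cF_r$ be generated by the features in $\cB_r(o)$, and let $\cF_{-1}$ be trivial. The \emph{innovation} of a field of radius $r$ is the field whose value at the root is
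\[
P_r\xi=\xi-\E[\xi\mid\cF_{r-1}].
\]
Messages on an undirected graph return to their senders, so deep preactivations need not be close to Gaussian, even for large $\delta$. Their innovations, however, are sums of $\delta$ conditionally independent terms.

Expectations that involve $y$ are estimated from fresh labeled examples. All other expectations are estimated by \emph{simulation}, that is, by filling a tree with unlabeled features. To evaluate $P_r\xi$ on an example, one resamples the features at distance $r$.

\medskip\noindent\textbf{Gradient descent.}
Let $\pi(\theta)$ be the vector of the numbers $\|w\|^2-1$, where $w$ runs over the rows of all $W_\ell$. We descend on $\frac12\E(f_\theta-y)^2+\frac12\|\pi(\theta)\|^2$, in which the second term fixes the scale of each neuron. The derivative of the network in a direction $\Delta=((\Delta W_\ell,\Delta\beta_\ell)_\ell,\Delta a)$ is defined by $\dot h^0=0$ and
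\begin{equation}\label{eq:deriv}
\begin{gathered}
\dot z^\ell=\Delta W_\ell T_0h^{\ell-1}+W_\ell T_0\dot h^{\ell-1}+\Delta\beta_\ell,\qquad
\dot h^\ell_j=\one\{z^\ell_j>0\}\dot z^\ell_j,\\
\dot f=\Delta a^\top h^L+a^\top\dot h^L=:\langle\nabla f_\theta,\Delta\rangle .
\end{gathered}
\end{equation}

\noindent\textbf{Algorithm 1} (step size $\alpha$, batch size $m$, cutoff $R$).
\begin{enumerate}
\item Obtain $\theta_0$ from Subroutine 1.
\item For $t=0,\dots,t_{\max}-1$, do the following.
\begin{enumerate}
\item Average $(f_{\theta_t}-y)\,\nabla f_{\theta_t}\,\one\{\|\nabla f_{\theta_t}\|^2\le Rd\}$ over $m$ fresh examples, and add the gradient of $\frac12\|\pi\|^2$ at $\theta_t$. Project the sum onto the unit ball and multiply it by $-\alpha$. Call the result $\Delta$.
\item Add $\Delta W_\ell$ to each $W_\ell$, and add $\Delta a$ to $a$. For $\ell=1,\dots,L$ in turn, choose $b_\ell$ so that the simulated mean of $z^\ell_{\rm new}-z^\ell_{\rm old}$ equals $\Delta\beta_\ell$. Both networks are evaluated on the same simulated features.
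\end{enumerate}
\end{enumerate}

\noindent\textbf{Layerwise tensor initialization.}
To probe layer $\ell$, we evaluate a test function at every node at distance $L-\ell$ from a labeled node, add up the values, and correlate the sum with the label. It turns out that all higher layers affect this measurement only through one well-conditioned matrix. Each layer can then be treated as a one-hidden-layer problem.

\medskip\noindent\textbf{Subroutine 1.}
\begin{enumerate}
\item Let $\chi=P_LT^Lx=\delta^{-L/2}\sum_{\operatorname{dist}(o,w)=L}x_w$. Estimate $\Phi_0=\E[y(\chi\chi^\top-\E\chi\chi^\top)]$. Let $U\in\R^{d\times K}$ hold its top $K$ singular vectors, and set $\hat h^0=U^\top x$.
\item For $\ell=1,\dots,L$, do the following.
\begin{enumerate}
\item Set $s=T_0\hat h^{\ell-1}$, $g=P_\ell s$ and $\Sigma=\E gg^\top$. For a polynomial $q$ in $(g,s)$, put $\partial_i^*q=(\Sigma^{-1}g)_i\,q-\partial_iq$. Here $\partial_i$ differentiates in $g_i$ with $s-g$ held fixed.
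\item Draw a uniform unit vector $u$ in the range of $U$. For a scalar field $\psi$ of radius $\ell$, put
\[
\Lambda(\psi)=\Cov\big(y,\ (u^\top\chi)\,P_LT^{L-\ell}\psi\big)\quad\text{if }\ell<L,\qquad
\Lambda(\psi)=\E[y\,P_L\psi]\quad\text{if }\ell=L .
\]
Estimate the vector $\Phi_1=(\Lambda(\partial_i^*1))_i$. For each monomial $q(s)$ of degree at most two, estimate the matrix $\Phi_2(q)=(\Lambda(\partial_i^*\partial_k^*q))_{i,k}$. Extend $\Phi_2$ linearly in $q$.
\item Let $q_0(s)$ be a quadratic polynomial with independent standard Gaussian coefficients. Let the rows $\hat v_j$ of $\hat V$ be the unit eigenvectors of $\Phi_2(q_0)\Phi_2(1)^{-1}$, and let $\hat e_j$ be the columns of $\hat V^{-1}$. Choose the signs so that $\hat e_j^\top\Phi_1/\hat e_j^\top\Phi_2(1)\hat e_j>0$.
\item Set $\hat\beta_{\ell,j}=-\hat e_j^\top\Phi_2(\hat v_j^\top s)\hat e_j/\hat e_j^\top\Phi_2(1)\hat e_j$ and $\hat h^\ell=\phi(\hat Vs+\hat\beta_\ell)$. Set $\hat W_\ell=\hat V$ if $\ell>1$, and $\hat W_1=\hat VU^\top$.
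\end{enumerate}
\item Set $\hat a=(\E\,\hat h^L\hat h^{L\top})^{-1}\E[y\hat h^L]$, and compute the biases $\hat b_\ell$ by simulation.
\end{enumerate}

\section{Main Theoretical Results}\label{sec:main}

The two theorems below have three main consequences.

\textbf{1. Every layer is recovered.} With noiseless labels, the parameter error and the generalization error tend to zero at a linear rate. The required degree does not depend on the target accuracy. The Gaussian approximation used in the initialization leaves no error floor.

\textbf{2. The size of the receptive field does not affect the sample complexity.} A label depends on about $d\delta^L$ numbers. The number of labels needed is nearly linear in $d$ and is independent of $\delta$.

\textbf{3. The degree decides whether learning is tractable.} The same class of networks is easy to learn above one polynomial degree and hard to learn below another.

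\subsection{Formal theoretical guarantees}

\begin{theorem}[Recovery]\label{thm:main}
For every $L\ge1$ there is a constant $C_L$ with the following property. Assume (A1)--(A3), let $\varepsilon\in(0,1)$, and suppose that
\[
\delta\ge M^{C_L},\qquad |\Omega|\ge M^{C_L}\,d\,\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\log\frac{2d}{\varepsilon}.
\]
Then Algorithm 1, with suitable parameters and $t_{\max}\le M^{C_L}\log(2/\varepsilon)$, returns $\hat\theta$ such that, with probability at least $0.9$ and after permuting the neurons within each layer,
\[
\|\hat\theta-\theta^*\|\le\varepsilon\qquad\text{and}\qquad\|f_{\hat\theta}-f^*\|_2\le\varepsilon .
\]
The running time and the number of unlabeled features used are at most $|\Omega|\,(d\delta)^{C_L}$.
\end{theorem}

Since $b_\ell=\beta_\ell-W_\ell\E[Th^{\ell-1}]$, the original biases converge as well. The recovered parameters can be used on any graph.

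The lower bound assumes that \emph{pseudorandom functions exist in $\mathsf{TC}^0$}. This means that there is a keyed family of functions $F:\{0,1\}^n\to\{0,1\}$ with two properties. Each function is computed by a threshold circuit of constant depth and polynomial size, with polynomially bounded integer weights. No polynomial-size oracle circuit distinguishes a randomly keyed function from a uniformly random function with constant advantage. Naor and Reingold \cite{NR04} construct such a family from the decisional Diffie--Hellman assumption.

\begin{theorem}[Hardness]\label{thm:hard}
Assume that pseudorandom functions exist in $\mathsf{TC}^0$. Then there is $L_0$ such that every $L\ge L_0$ has a constant $c_L>0$ with the following property. Fix any degrees $\delta=\delta(M)$ with $2\le\delta\le M^{c_L}$. No algorithm running in time polynomial in $M$ can, on every instance of (A1)--(A3), output with probability $0.9$ a polynomial-time predictor $\hat f$ with $\|\hat f-f^*\|_2\le1/M$. This holds even for $d=K$, standard Gaussian features and $\sigma=0$.
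\end{theorem}

As usual in cryptographic reductions, the algorithms in Theorem~\ref{thm:hard} receive real numbers to polynomially many bits of precision.

\subsection{Comparison with existing works}

The recovery results for nonlinear GNNs in \cite{ZWLCX20,LZZ21,ADG21} concern one hidden layer or one round of message passing. Li et al.\ \cite{LWLCX22} train an over-parameterized GCN with two hidden layers. They compete with a class of smooth targets and do not recover a ground-truth ReLU network. Theorem~\ref{thm:main} covers every fixed depth, unknown biases, signed output weights and non-Gaussian features. It does not subsume \cite{ZWLCX20}, which allows general graphs of small degree and also treats classification.

For deep ReLU NNs without biases, the algorithm of \cite{CKM21} takes time exponential in the network size. The closest positive results in spirit concern hierarchical targets whose intermediate features are nearly Gaussian polynomials of a high-dimensional input \cite{NDL23,WNL24,DPZK25,TDPK26}. The idea of seeing through an outer nonlinearity with an approximate Stein identity comes from \cite{NDL23,WNL24}. In our setting the intermediate features need not be nearly Gaussian, so we apply the identity to their innovations. We also remove the approximation error in a second stage.

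We use several other known ideas. Score-function moments and tensor initialization are from \cite{JSA15,ZSJBD17}, and simultaneous diagonalization is Jennrich's method (see \cite{LRA93}). The bound on $T_0$ in Lemma~\ref{lem:agg}(a) is the Ramanujan property of factors of i.i.d.\ on regular trees \cite{LN11,BSV15}.

Kiani et al.\ \cite{KLLJW24} prove correlational statistical query lower bounds for shallow GNNs. Theorem~\ref{thm:hard} applies to all efficient algorithms. Like \cite{DV21,CGKM22,DSV23}, its proof suppresses the secret computation whenever the continuous inputs fail to encode bits. The additional work is to run a circuit through aggregation layers while keeping every weight matrix invertible and every neuron within \eqref{eq:live}.

\section{Conclusion}\label{sec:concl}

On locally tree-like regular graphs, non-degenerate ReLU GCNs of any fixed depth can be recovered in polynomial time once the degree is polynomially large. Under a standard cryptographic assumption, such a degree is also necessary from some constant depth on. The result is a statement about complexity: our exponent $C_L$ grows rapidly with $L$, and we have not tested the algorithm numerically. Irregular graphs, unequal widths, classification losses and training from a random initialization remain open.

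\appendix

\section{Proof of Theorem~\ref{thm:main}}

We first fix some conventions. The letter $C$ denotes constants that depend only on $L$, and on the order of a moment when one is named. We write $u\lesssim v$ for $u\le M^Cv$, and $O_*(v)$ for a quantity of norm $\lesssim v$. Put
\[
\tau=\delta^{-1/10},
\]
and write $u\approx v$ for $u=v+O_*(\tau)$. The constant $C_L$ is chosen last. Hence $M^C\tau$ may be taken as small as any of the finitely many fixed powers of $1/M$ that we need. Replacing $M$ by $2M$ or $4M$ only changes the exponents.

A random vector is \emph{tame} if its dimension is $\lesssim1$ and $\|\xi\|_q\lesssim1$ for each fixed $q$. Products and conditional expectations of tame variables are tame.

Fix a smooth even probability density $\kappa$ supported on $[-1,1]$. Put $\kappa_t(\cdot)=t^{-1}\kappa(\cdot/t)$ and $\phi_t=\phi*\kappa_t$. Then $|\phi_t-\phi|\le t$, $0\le\phi_t'\le1$, $\phi_t''=\kappa_t$, and $|\phi_t^{(k)}|=O(t^{1-k})$ for $k\ge1$.

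The proof has three steps. Subroutine 1 finds the parameters up to an error $O_*(\tau)$, and it is stable under perturbations of the labels (Lemma~\ref{lem:init}). The network is close to its linearization in a neighborhood whose size does not depend on $\delta$ (Lemma~\ref{lem:lin}). Together these facts force the risk to grow quadratically around $\theta^*$ at all small scales (Lemma~\ref{lem:growth}), which gives linear convergence. Lemma~\ref{lem:reg} collects the basic properties used throughout.

\begin{lemma}\label{lem:reg}
Let $\theta$ be $M$-admissible. The following hold for all $\ell\ge1$ and all $j$.
\begin{enumerate}
\item[(a)] The fields $z^\ell$ and $h^\ell$ are tame.
\item[(b)] The smallest eigenvalues of $\Cov(P_\ell z^\ell)$ and $\Cov(P_\ell h^\ell)$ are $\gtrsim1$.
\item[(c)] $\Pr\{|z^\ell_j|\le t\}\lesssim t$ for all $t\ge\tau$.
\item[(d)] The numbers $p_{\ell j}=\E\phi'_\tau(z^\ell_j)$ and $\rho_{\ell j}=\E\kappa_\tau(z^\ell_j)$ lie in $[M^{-C},M^C]$.
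\item[(e)] If $\|\theta'-\theta\|\le1$, then the values of $z^\ell$, $h^\ell$ and $f$ under $\theta'$ and $\theta$ differ by $O_*(\|\theta'-\theta\|)$ in $L^2$. The restriction to distance $1$ is not needed for the coordinates $\beta$. If $\|\theta'-\theta\|\le M^{-C}$ for a suitable $C$, then $\theta'$ is $2M$-admissible.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:init}
Let $\theta$ be normalized and $M$-admissible, and let $\tau\le\eta\le M^{-C}$ for a suitable $C$. Suppose that $\E[y^2\mid x]$ is tame and $\|\E[y\mid x]-f_\theta\|_2\le\eta$. With $(M/\eta)^Cd\log(2d)$ examples and in time $(d\delta)^C$, Subroutine 1 returns with probability $0.99$ a network within $O_*(\eta)$ of $\theta$, up to permutations of neurons. The exponents do not depend on $\eta$.
\end{lemma}

\begin{lemma}\label{lem:lin}
Let $\theta$ be $M$-admissible. Then $\|\dot f\|_2\lesssim\|\Delta\|$. Moreover, for every $k$ there is $k'=k'(k,L)$ such that the following hold when $\delta\ge M^{k'}$.
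\begin{enumerate}
\item[(a)] $\|\dot f\,\one_E\|_2\le M^{-k}\|\Delta\|$ for every event $E$ with $\Pr(E)\le M^{-k'}$.
\item[(b)] $\|f_{\theta+\Delta}-f_\theta-\dot f\|_2\le M^{-k}\|\Delta\|$ whenever $\|\Delta\|\le M^{-k'}$.
\end{enumerate}
\end{lemma}

Define the residual $\cR(\theta)=(f_\theta-f^*,\pi(\theta))$ in the Hilbert space $L^2\oplus\R^{LK}$. Its linearization is $\cJ_\theta\Delta=(\dot f,D\pi(\theta)\Delta)$. Since $\pi$ is quadratic, Lemma~\ref{lem:lin}(b) also holds for $\cR$ and $\cJ_\theta$.

\begin{lemma}\label{lem:growth}
There are $\lambda,r_0\gtrsim1$ such that $\|\cR(\theta)\|\ge\lambda\|\theta-\theta^*\|$ whenever $\|\theta-\theta^*\|\le r_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one iteration from $\theta=\theta^*+e$, where $\|e\|\le r$ and $r\le r_0$ is a small enough power of $1/M$. By Lemma~\ref{lem:reg}(e), $\theta$ is $2M$-admissible.

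\emph{Simulated gradients.} The network is stored with its biases $b_\ell$, so $z^\ell$ and $h^\ell$ are computed exactly. The recursion \eqref{eq:deriv} also needs the constants $\E h^\ell$ and $\E\dot h^\ell$, for each coordinate direction. It is affine in these constants, with coefficients bounded pointwise by $(d\delta)^C$. We estimate the constants layer by layer. For any fixed $C'$, Chebyshev's inequality shows that polynomially many simulated trees give $\nabla f_\theta$ with uniform error at most $(d\delta)^{-C'}$, except with probability $(d\delta)^{-C'}$. Call the simulation good in this case.

\emph{The mean step.} Suppose the simulation is good. Let $\tilde\cJ$ be $\cJ_\theta$ with $\nabla f_\theta$ replaced by its simulated and truncated version. There are $O_*(d)$ parameters, so $\E\|\nabla f_\theta\|^2\lesssim d$. Truncation therefore occurs with probability $O_*(1/R)$. Take $R$ to be a large power of $M$. Lemma~\ref{lem:lin}(a) gives $\|\tilde\cJ e-\cJ_\theta e\|\le\lambda\|e\|/4$. Lemma~\ref{lem:lin}(b) at $\theta$, with $\Delta=-e$ and $\cR(\theta^*)=0$, gives $\|\cJ_\theta e-\cR(\theta)\|\le\lambda\|e\|/4$.

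Let $\hat G$ be the sum formed in step 2(a), before projection. Its mean over the batch is $G=\tilde\cJ^*\cR(\theta)$. By Lemma~\ref{lem:growth},
\[
\langle G,e\rangle=\langle\cR(\theta),\tilde\cJ e\rangle\ge\tfrac12\|\cR(\theta)\|^2\ge\tfrac12\lambda^2\|e\|^2,
\qquad \|G\|\lesssim\|e\| .
\]
Thus there are $\alpha,\mu\in[M^{-C},1]$ with $\|e-\alpha G\|\le(1-4\mu)\|e\|$. We take $r$ small enough that $\|G\|\le1$.

\emph{Errors in the step.} There are three. First, the truncation and (A3) give $\E\|\hat G-G\|\lesssim\sqrt{d/m}\,(\|e\|+\sigma)$. Projecting $\hat G$ onto the unit ball does not increase its distance to $G$. Second, if the simulation is not good, the truncation still gives $\E\|\hat G\|\lesssim\sqrt d\,\|e\|+\sigma\sqrt{d/m}$, and this case has probability at most $(d\delta)^{-C'}$.

Third, step 2(b) misses the intended $\beta_\ell$ by the sampling error in the mean of $z^\ell_{\rm new}-z^\ell_{\rm old}$. By Lemma~\ref{lem:reg}(e), the standard deviation of this difference is at most $M^C$ times the sum of $\|\Delta\|$ and the errors in the lower layers. With polynomially many fresh simulated trees per layer, the expected total error is at most $(d\delta)^{-C'}\|\Delta\|$.

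For $m\ge M^Cd$ and large $C'$, each of the three errors contributes at most $\mu\|e\|+O_*(\sigma\sqrt{d/m})$. Writing $e_t=\theta_t-\theta^*$, we obtain
\begin{equation}\label{eq:contract}
\E\big[\|e_{t+1}\|\ \big|\ \theta_t\big]\le(1-\mu)\|e_t\|+\nu\quad\text{if }\|e_t\|\le r,\qquad \nu=M^C\sigma\sqrt{d/m}.
\end{equation}

\emph{Iteration.} Apply Lemma~\ref{lem:init} to $\theta^*$, with $\eta$ a small power of $1/M$. With probability $0.99$ it gives $\|e_0\|\le r/100$, using $O_*(d\log(2d))$ labels. Stop the process when $\|e_t\|$ first exceeds $r$. By \eqref{eq:contract} and Markov's inequality, it stops by time $t_{\max}$ with probability at most $(\|e_0\|+t_{\max}\nu)/r$. Moreover,
\[
\E\big[\|e_{t_{\max}}\|\,\one\{\text{not stopped}\}\big]\le(1-\mu)^{t_{\max}}+\nu/\mu .
\]
Let $\varepsilon'=M^{-C}\varepsilon$ with $C$ large. Take $t_{\max}=\lceil\mu^{-1}\log(100/\varepsilon')\rceil$, and take $m\lesssim d(1+\sigma^2/\varepsilon^2)$ large enough that $\nu\le\mu\varepsilon'/100$. Then $t_{\max}\nu\le r/100$. So $\|e_{t_{\max}}\|\le\varepsilon'$ except with probability $0.01+0.02+0.02$. Lemma~\ref{lem:reg}(e) now bounds the prediction error. The iterations use $mt_{\max}$ labels, and each example and each simulation costs $(d\delta)^C$ operations.
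\end{proof}

\subsection{Auxiliary lemmas on aggregation}

\begin{lemma}\label{lem:agg}
Let $r\ge1$, and let $\xi,\xi'$ be square-integrable scalar fields of radius $r-1$.
\begin{enumerate}
\item[(a)] $T$ has norm at most $3$ on $\ell^2$ of the tree, and $\|T_0\xi\|_2\le3\|\xi\|_2$.
\item[(b)] $\big|\E[P_rT\xi\cdot P_rT\xi']-\E[P_{r-1}\xi\cdot P_{r-1}\xi']\big|\le\delta^{-1}\|P_{r-1}\xi\|_2\|P_{r-1}\xi'\|_2$.
\item[(c)] $P_rT\xi=P_rTP_{r-1}\xi$, and this field is tame if $\xi$ is tame.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The adjacency operator of the tree has norm $2\sqrt{\delta-1}$, which gives the first claim. The second is known \cite{LN11,BSV15}, and we include a short proof. Assume $\E\xi=0$ and $\|\xi\|_2=1$. Every edge is reversed by an automorphism, so $T$ is symmetric for the inner product $\E[\xi\xi']$. Hence $\|T^k\xi\|_2^2\le\|T^{2k}\xi\|_2$, and so $\|T\xi\|_2^k\le\|T^k\xi\|_2$ when $k$ is a power of two. Values of $\xi$ at distance more than $2r$ are independent. Therefore
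\[
\|T^k\xi\|_2^2\le|\cB_{2r}(o)|\sum_w(T^k)_{ow}^2\le|\cB_{2r}(o)|\,9^k .
\]
Take $2k$-th roots and let $k\to\infty$.

(b) For a neighbor $w$ of $o$, put $X_w=\xi_w-\E[\xi_w\mid\cF_{r-1}]$. Since $\xi_o$ is $\cF_{r-1}$-measurable,
\begin{equation}\label{eq:sum}
P_rT\xi=\delta^{-1/2}\sum_{w\sim o}X_w .
\end{equation}
Given $\cF_{r-1}$, the $X_w$ are centered and depend on disjoint sets of features, so they are independent. Since $\cB_{r-2}(w)\subset\cB_{r-1}(o)$, we have the first two parts of
\begin{equation}\label{eq:XY}
X_w=(P_{r-1}\xi)_w-Y_w,\qquad Y_w=\E[(P_{r-1}\xi)_w\mid\cF_{r-1}],\qquad\|Y_w\|_2^2\le\delta^{-1}\|P_{r-1}\xi\|_2^2 .
\end{equation}
For $r=1$ we have $Y_w=0$. For $r\ge2$, the sphere of radius $r-1$ around $w$ splits into $\delta$ branches. The variable $Y_w$ is the conditional expectation of $(P_{r-1}\xi)_w$ given the features in $\cB_{r-2}(w)$ and in the branch through $o$. The $\delta$ projections of this kind have equal norms by symmetry. They are orthogonal, because they are centered and independent given $\cB_{r-2}(w)$. Bessel's inequality gives the last part of \eqref{eq:XY}.

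Now (b) follows from $\E[P_rT\xi\cdot P_rT\xi']=\E X_wX_w'=\E[P_{r-1}\xi\cdot P_{r-1}\xi']-\E Y_wY_w'$.

(c) The identity follows from \eqref{eq:sum} and \eqref{eq:XY}. The Marcinkiewicz--Zygmund inequality, applied to \eqref{eq:sum} given $\cF_{r-1}$, gives $\|P_rT\xi\|_q\le C\|\xi\|_q$ for $q\ge2$.
\end{proof}

The next lemma is Stein's leave-one-out argument, applied to \eqref{eq:sum}.

\begin{lemma}\label{lem:stein}
Let $\xi$ be a tame vector field of radius $r-1$, and put $g=P_rT\xi$ and $\Sigma=\E gg^\top$. Let $F$ be a $C^2$ function, which may also depend on the features in $\cB_{r-1}(o)$. Suppose that $F$ and its first two derivatives at each point $u$ are bounded by $\tau^{-4}Z(1+\|u\|)^4$, where $Z$ is tame. Then
\[
\E[gF(g)]\approx\Sigma\,\E\nabla F(g).
\]
\end{lemma}

\begin{proof}
Use the notation of \eqref{eq:sum}. Conditional independence gives $\E[X_wF(g-\delta^{-1/2}X_w)]=0$. A Taylor expansion at $g$ therefore gives
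\[
\E[gF(g)]=\E[\hat\Sigma\,\nabla F(g)]+O_*(\tau^{-4}\delta^{-1/2}),\qquad\hat\Sigma=\frac1\delta\sum_{w\sim o}X_wX_w^\top .
\]
By \eqref{eq:XY} and H\"older's inequality, replacing each $X_w$ by $(P_{r-1}\xi)_w$ changes $\hat\Sigma$ by $O_*(\delta^{-1/2})$ in $L^{4/3}$. The result is the average of a tame field over the neighbors of $o$. By Lemma~\ref{lem:agg}(a), that average is within $O_*(\delta^{-1/2})$ of its mean in $L^2$. As $\E\hat\Sigma=\Sigma$, we get $\|\hat\Sigma-\Sigma\|_{4/3}\lesssim\delta^{-1/2}$. Finally, $\|\nabla F(g)\|_4\lesssim\tau^{-4}$ and $\tau^{-4}\delta^{-1/2}=\tau$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}

Call a field \emph{$B$-Lipschitz} if $\sum_v\|\xi_v(x)-\xi_v(x')\|^2\le B^2\sum_v\|x_v-x'_v\|^2$ whenever $x$ and $x'$ differ at finitely many nodes. Applying $T$ or $T_0$ multiplies $B$ by at most $3$. The Poincar\'e inequality tensorizes and implies exponential concentration for Lipschitz functions \cite{Led01}. Hence a $B$-Lipschitz field of dimension $\lesssim1$ satisfies
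\begin{equation}\label{eq:conc}
\|\xi-\E\xi\|_q\lesssim B\qquad\text{for each fixed }q .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
(a) By induction, $z^\ell$ and $h^\ell$ are $M^C$-Lipschitz. By \eqref{eq:live}, we have $|z^\ell_j-\beta_{\ell,j}|\ge|\beta_{\ell,j}|$ with probability at least $1/M$. So $\beta_{\ell,j}^2\le M\Var z^\ell_j\lesssim1$, and \eqref{eq:conc} gives (a).

(b)--(d) Put $\Gamma_\ell=\Cov(P_\ell z^\ell)$. We have $\Gamma_1=W_1W_1^\top\succeq M^{-2}I$. Assume that $\Gamma_\ell\succeq M^{-C}I$, and fix a neuron $z=z^\ell_j$. Put $g=P_\ell z$ and $\gamma=\E g^2\gtrsim1$. Let $\rho(t)=\E\kappa_\tau(z-t)$, which is the density of $z$ smoothed by $\kappa_\tau$.

The variable $z-g$ is $\cF_{\ell-1}$-measurable, so Lemma~\ref{lem:stein} applies to functions of $g$ and $z-t$. Apply it to $\phi_\tau'$, $(g^2-\gamma)\phi_\tau'$, $g\phi_\tau''$ and $\phi_\tau'''$, each evaluated at $z-t$. This gives, uniformly in $t$,
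\[
\gamma\rho(t)\approx\E[g\,\phi'_\tau(z-t)],\qquad\gamma^3\rho''(t)\approx\E[(g^3-3\gamma g)\,\phi'_\tau(z-t)] .
\]
Thus $\rho\lesssim1$ and $|\rho''|\lesssim1$. For $t\ge\tau$ we have $\Pr\{|z|\le t\}\le\int_{-2t}^{2t}\rho$, which proves (c).

We next bound $\rho(0)$ from below. Let $t\ge\tau$ be a small power of $1/M$. By (c) and \eqref{eq:live}, each of the events $z>t$ and $z<-t$ has probability at least $1/(2M)$. So $z/t$, clipped to $[-1,1]$, has variance at least $M^{-2}$. The Poincar\'e inequality for this function gives
\[
M^{-2}\lesssim t^{-2}\Pr\{|z|\le t\}\le t^{-2}\int_{-2t}^{2t}\rho\lesssim t^{-1}\big(\rho(0)+t^2\big).
\]
The last step uses $|\rho''|\lesssim1$ and the symmetry of the interval. The exponents here do not depend on $t$. Taking $t$ to be a small enough power of $1/M$ gives $\rho_{\ell j}=\rho(0)\gtrsim1$. Also $1\ge p_{\ell j}\ge\frac12\Pr\{z>0\}$. This proves (d).

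Let $D_\ell=\diag(p_{\ell j})_j$. Replace $\phi$ by $\phi_\tau$ and apply Lemma~\ref{lem:stein} to get
\[
\E[P_\ell h^\ell\,(P_\ell z^\ell)^\top]=\E[h^\ell(P_\ell z^\ell)^\top]\approx D_\ell\Gamma_\ell .
\]
The right side has smallest singular value $\gtrsim1$. By Cauchy--Schwarz, $\Cov(P_\ell h^\ell)\succeq M^{-C}I$. Lemma~\ref{lem:agg}(b) gives $\Gamma_{\ell+1}\succeq(1-1/\delta)W_{\ell+1}\Cov(P_\ell h^\ell)W_{\ell+1}^\top$, which closes the induction.

(e) The $L^2$ bounds follow by induction from \eqref{eq:centered}, Lemma~\ref{lem:agg}(a) and the fact that $\phi$ is $1$-Lipschitz. The dimension $d$ does not enter, because $\|(W_1'-W_1)x\|_2$ is the Frobenius norm of $W_1'-W_1$. For $t\ge\tau$, part (c) and Chebyshev's inequality show that a given neuron changes its state with probability $O_*(t+\|\theta'-\theta\|^2/t^2)$. Taking first $t$ and then $\|\theta'-\theta\|$ small makes this at most $1/(2M)$. The conditions on $W_\ell$ and $a$ are clearly stable.
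\end{proof}

\subsection{Proof of Lemma~\ref{lem:init}}

We first compute the effect of the higher layers on a measurement. With $D_\ell=\diag(p_{\ell j})_j$, put
\[
H=\diag(a_j\rho_{Lj})_j,\qquad J_k=W_LD_{L-1}W_{L-1}\cdots D_{k+1}W_{k+1}\quad(0\le k<L).
\]
By Lemma~\ref{lem:reg}(d), the $K$ singular values of each of these matrices lie in $[M^{-C},M^C]$.

\begin{lemma}\label{lem:transfer}
Let $\psi,\psi'$ be tame scalar fields of radii $k,k'<L$. Then $\Psi=P_LT^{L-k}\psi$ and $\Psi'=P_LT^{L-k'}\psi'$ are tame, and
\[
\Cov(f_\theta,\Psi\Psi')\approx\big(J_k\E[h^kP_k\psi]\big)^\top H\,\big(J_{k'}\E[h^{k'}P_{k'}\psi']\big).
\]
\end{lemma}

\begin{proof}
Put $\Psi^k=P_k\psi$ and $\Psi^\ell=P_\ell T\Psi^{\ell-1}$ for $\ell>k$. By Lemma~\ref{lem:agg}(c), these fields are tame and $\Psi^L=\Psi$. For $\ell>k$ we have
\[
\E[z^\ell\Psi^\ell]\approx W_\ell\,\E[h^{\ell-1}\Psi^{\ell-1}],\qquad\E[h^\ell\Psi^\ell]\approx D_\ell\,\E[z^\ell\Psi^\ell].
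\]
The first relation is Lemma~\ref{lem:agg}(b). The second is Lemma~\ref{lem:stein} for $\xi=(W_\ell h^{\ell-1},\Psi^{\ell-1})$ and $F=\phi_\tau(z^\ell_j)$. Chaining them gives $\E[z^L\Psi]\approx J_k\E[h^kP_k\psi]$, and likewise for $\Psi'$.

Now apply Lemma~\ref{lem:stein} twice with $g=(P_Lz^L,\Psi,\Psi')$:
\[
\Cov(\phi_\tau(z^L_j),\Psi\Psi')\approx\E[z^L_j\Psi]\;\E[\phi'_\tau(z^L_j)\Psi']\approx\rho_{Lj}\,\E[z^L_j\Psi]\;\E[z^L_j\Psi'] .
\]
Multiply by $a_j$ and sum over $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
There are $O(L)$ stages, and we allow each a failure probability that is a small multiple of $1/L$.

\emph{Step 1: estimation errors.} Step 3 will show that all tests $\psi$ are tame. Each $\Lambda(\psi)$ is then formed from means of $y$ and of tame variables and their products. Replacing $y$ by $f_\theta$ changes it by $O_*(\eta)$. By Chebyshev's inequality, $(M/\eta)^C$ examples estimate it to within $\eta$. The same holds for $\E[y\hat h^L]$.

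The tests involve some constants, namely $\Sigma$ and the means of the fields $\hat h^\ell$. They also involve two nested conditional expectations, one in $g$ and one in $P_L$. All of these are averages of explicit functions whose moments are at most $(d\delta)^C$. They enter the tests through Lipschitz maps, polynomials of bounded degree and the inverse of the well-conditioned matrix $\Sigma$. Simulation in time $(d\delta)^C$ therefore evaluates the tests with error at most $\tau$ in $L^4$. It also gives $\E\,\hat h^L\hat h^{L\top}$ to within $\tau$, and biases $\hat b_\ell$ that realize $\hat\beta_\ell$ to within $\tau$.

For $\Phi_0$, we replace a term by zero if $|y|>B$ or $\|\chi\|^2>Bd$. This happens with probability $O_*(1/B)$. Since $u^\top\chi$ is tame for every unit vector $u$, the bias in spectral norm is $O_*(B^{-1/2})$. The truncated terms have norm $O(B^2d)$, and their matrix second moment has norm $O_*(B^3d)$. Take $B=\eta^{-2}$. The matrix Bernstein inequality \cite{Tro12} gives spectral error $O_*(\eta)$ from $(M/\eta)^Cd\log(2d)$ examples.

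\emph{Step 2: the input subspace.} Apply Lemma~\ref{lem:transfer} to $\psi=u^\top x$ and $\psi'=u'^\top x$, for arbitrary unit vectors $u,u'$. It gives $\Phi_0=J_0^\top HJ_0+O_*(\eta)$ in spectral norm. The range of $J_0^\top HJ_0$ is the row space of $W_1$, and its $K$-th singular value is $\gtrsim1$. Wedin's theorem \cite{SS90} gives $W_1UU^\top=W_1+O_*(\eta)$.

\emph{Step 3: reduction to one layer.} Suppose that the layers below $\ell$ have been recovered to within $O_*(\eta)$, and relabel their neurons accordingly. Let $V=W_\ell$ if $\ell>1$. If $\ell=1$, let $V$ be $W_1U$ with its rows normalized. Denote the rows of $V$ by $v_j$ and the columns of $V^{-1}$ by $e_j$. Put $\tilde z=Vs+\beta_\ell$.

Then $\tilde z$ is the $\ell$-th preactivation of a network within $O_*(\eta)$ of $\theta$. By Lemma~\ref{lem:reg}(e), that network is $2M$-admissible and $\|\tilde z-z^\ell\|_2\lesssim\eta$. Lemma~\ref{lem:reg} for that network shows that $s$ is tame and $\Sigma\succeq M^{-C}I$. So the tests are tame. It also shows that $\tilde p_j=\E\phi_\tau'(\tilde z_j)$ and $\tilde\rho_j=\E\kappa_\tau(\tilde z_j)$ lie in $[M^{-C},M^C]$.

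Put $c=a$ if $\ell=L$, and $c=J_\ell^\top HJ_0u$ otherwise. The square matrix $J_\ell^\top HJ_0U$ has smallest singular value $\gtrsim1$, so each of its rows has norm $\gtrsim1$. Since $u$ is random, all $|c_j|$ lie in $[M^{-C},M^C]$ with the required probability. For every test $\psi$ we have
\[
\Lambda(\psi)=\E[c^\top h^\ell\,P_\ell\psi]+O_*(\eta)=\E[F\,P_\ell\psi]+O_*(\eta),\qquad F=\sum_jc_j\phi_\tau(\tilde z_j).
\]
For $\ell<L$ the first equality is Lemma~\ref{lem:transfer}, and for $\ell=L$ it follows from the definition of $\Lambda$.

Next, $\E[F\,P_\ell\psi]=\E[P_\ell F\cdot\psi]$, and $P_\ell F$ has the same derivatives in $g$ as $F$. Lemma~\ref{lem:stein}, applied to a product $Gq$, says that $\E[G\,\partial_i^*q]\approx\E[q\,\partial_iG]$. Using this once for $\Phi_1$ and twice for $\Phi_2$ gives
\begin{equation}\label{eq:moments}
\Phi_1=\sum_jc_j\tilde p_jv_j+O_*(\eta),\qquad
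\Phi_2(q)=\sum_jc_j\tilde\rho_j\,\mu_j(q)\,v_jv_j^\top+O_*(\eta),
\end{equation}
where
\[
\mu_j(q)=\E[q(s)\,\kappa_\tau(\tilde z_j)]/\tilde\rho_j .
\]
This holds for all quadratic $q$ with coefficients $O_*(1)$. For such $q$, Cauchy--Schwarz gives $\Phi_2(q)=O_*(1)$. Contracting \eqref{eq:moments} with $e_j$ on both sides then shows that $\mu_j(q)=O_*(1)$.

\emph{Step 4: the functionals $\mu_j$ are separated.} Let $q_j(s)=(v_j^\top s+\beta_{\ell,j})^2=\tilde z_j^2$. Since $\kappa_\tau$ is supported on $[-\tau,\tau]$, we have $\mu_j(q_j)\le\tau^2$.

Let $i\ne j$, and put $\omega=e_j^\top\Sigma^{-1}g$. In the direction $e_j$, the derivative of $\tilde z_i$ is $0$ and the derivative of $\tilde z_j$ is $1$. Lemma~\ref{lem:stein} gives
\[
\E[\kappa_\tau(\tilde z_i)\,\tilde z_j\,\omega]\approx\tilde\rho_i,\qquad
\E[\kappa_\tau(\tilde z_i)\,\omega^2]\approx\tilde\rho_i\,e_j^\top\Sigma^{-1}e_j\lesssim1 .
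\]
By Cauchy--Schwarz, $\mu_i(q_j)\gtrsim1$. So the linear functionals $\mu_1,\dots,\mu_K$ have pairwise distances $\gtrsim1$. With the required probability, $q_0$ has coefficients $O_*(1)$ and the numbers $\mu_j(q_0)$ have pairwise distances $\gtrsim1$.

\emph{Step 5: the parameters.} By \eqref{eq:moments},
\[
\Phi_2(q_0)\Phi_2(1)^{-1}=V^\top\diag(\mu_j(q_0))_j\,V^{-\top}+O_*(\eta).
\]
The main term has eigenvectors $v_j$ and eigenvalue gaps $\gtrsim1$, and $V$ has condition number $\lesssim1$. By the Bauer--Fike theorem and the perturbation bound for simple eigenvectors \cite{SS90}, the perturbed matrix has real simple eigenvalues. Its unit eigenvectors are $\pm v_j+O_*(\eta)$.

The ratio in step 2(c) of the subroutine equals $\pm\tilde p_j/\tilde\rho_j+O_*(\eta)$, with the same sign. So the signs are chosen correctly. The support of $\kappa_\tau$ gives $|\mu_j(v_j^\top s)+\beta_{\ell,j}|\le\tau$. Hence $\hat\beta_{\ell,j}=\beta_{\ell,j}+O_*(\eta)$, which completes the induction on $\ell$.

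Finally, $\|\hat h^L-h^L\|_2\lesssim\eta$ and $\E\,h^Lh^{L\top}\succeq\Cov(P_Lh^L)\succeq M^{-C}I$. Therefore $\hat a=a+O_*(\eta)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lin}}

Lemma~\ref{lem:agg}(a) controls only second moments, and $\dot z^\ell$ is not a continuous function of the features. We obtain the uniform integrability that we need by approximating $\dot z^\ell$ with Lipschitz fields.

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Let $\|\Delta\|=1$. The recursion \eqref{eq:deriv} and Lemma~\ref{lem:agg}(a) give $\|\dot z^\ell\|_2\lesssim1$ and $\|\dot f\|_2\lesssim1$.

We claim that for all $\ell$ and $k$ there is $k_1$ with the following property: if $\delta\ge M^{k_1}$, then some $M^{k_1}$-Lipschitz field $\zeta^\ell$ satisfies $\|\dot z^\ell-\zeta^\ell\|_2\le M^{-k}$. By \eqref{eq:conc}, such a field has $\|\zeta^\ell\|_4\lesssim M^{k_1}$.

For $\ell=1$, take $\zeta^1=\dot z^1$. For the induction step, let $[\cdot]_B$ denote clipping to $[-B,B]$. For $t\ge\tau$, put $\omega_j=\phi_t'(z^\ell_j)\,[\zeta^\ell_j]_B$. The function $\phi'_t$ agrees with $\one\{\cdot>0\}$ outside $[-t,t]$. By Lemma~\ref{lem:reg}(c),
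\[
\|\dot h^\ell-\omega\|_2\lesssim\|\dot z^\ell-\zeta^\ell\|_2+\|\zeta^\ell\|_4^2/B+B\sqrt t .
\]
We can make the right side smaller than any prescribed power of $1/M$. To do so, choose first $\zeta^\ell$, then $B$ as a large power of $M$, and then $t$ as a small power of $1/M$. The requirement $t\ge\tau$ holds once $\delta$ exceeds a large power of $M$.

The field $\omega$ is a Lipschitz function of the Lipschitz fields $z^\ell$ and $\zeta^\ell$, so its Lipschitz constant is at most a power of $M$. Thus $\zeta^{\ell+1}=\Delta W_{\ell+1}T_0h^\ell+W_{\ell+1}T_0\omega+\Delta\beta_{\ell+1}$ has the claimed property, by Lemma~\ref{lem:agg}(a).

For every event $E$, the claim and H\"older's inequality give
\begin{equation}\label{eq:ui}
\|\dot z^\ell\one_E\|_2\le M^{-k}+M^{k_1+C}\Pr(E)^{1/4}.
\end{equation}
Since $k$ is arbitrary and $h^L$ is tame, this proves (a).

For (b), let primes denote values under $\theta+r\Delta$, where $0<r\le1$. Put $\epsilon^\ell=z'^\ell-z^\ell-r\dot z^\ell$. Then $\epsilon^1=0$ and
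\[
\epsilon^{\ell+1}=W_{\ell+1}T_0(h'^\ell-h^\ell-r\dot h^\ell)+r\,\Delta W_{\ell+1}T_0(h'^\ell-h^\ell).
\]
Let $E_\ell$ be the event that $|z^\ell_j|\le r|\dot z^\ell_j|$ for some $j$. The inequality $|\phi(z+u)-\phi(z)-u\one\{z>0\}|\le|u|\one\{|z|\le|u|\}$ gives
\[
\|h'^\ell-h^\ell-r\dot h^\ell\|_2\le\|\epsilon^\ell\|_2+r\|\dot z^\ell\one_{E_\ell}\|_2 .
\]
Combining these with Lemmas~\ref{lem:agg}(a) and~\ref{lem:reg}(e), we get
\[
\|f_{\theta+r\Delta}-f_\theta-r\dot f\|_2\lesssim r^2+r\sum_\ell\|\dot z^\ell\one_{E_\ell}\|_2 .
\]
Lemma~\ref{lem:reg}(c) at $t=\tau+\sqrt r$ and Chebyshev's inequality give $\Pr(E_\ell)\lesssim\tau+\sqrt r$. Now \eqref{eq:ui} proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}

\begin{proof}
Suppose first that $\theta$ is normalized and lies within a small power of $1/M$ of $\theta^*$. Both networks are $2M$-admissible. Consider Subroutine 1 on the noiseless labels $y=f^*$, with $\eta=\|f_\theta-f^*\|_2+\tau$. Lemma~\ref{lem:init} applies to this single experiment both for $\theta$ and for $\theta^*$, so the two conclusions hold together with positive probability. Hence $\theta$ is within $O_*(\eta)$ of a permuted copy of $\theta^*$.

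Distinct rows of each $W^*_\ell$ are at least $1/M$ apart. A nontrivial permutation therefore moves $\theta^*$ by at least $1/M$, as one sees in the lowest layer that it affects. So the permutation is trivial, and $\|\theta-\theta^*\|\lesssim\eta$.

If $\theta$ is not normalized, rescale its neurons layer by layer. This gives a normalized network with the same output, at distance $O_*(\|\pi(\theta)\|)$ from $\theta$. We conclude that there is a constant $C_1$ such that
\begin{equation}\label{eq:stab}
\|\theta-\theta^*\|\le M^{C_1}\big(\|\cR(\theta)\|+\tau\big)\qquad\text{whenever }\|\theta-\theta^*\|\le M^{-C_1}.
\end{equation}

It remains to remove $\tau$. Put $\lambda=M^{-C_1}/4$. By Lemma~\ref{lem:lin}(b), there is $r_0\gtrsim1$ with $r_0\le M^{-C_1}$ such that
\begin{equation}\label{eq:rem}
\|\cR(\theta^*+\Delta)-\cJ_{\theta^*}\Delta\|\le\lambda\|\Delta\|\qquad\text{for }\|\Delta\|\le r_0 .
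\end{equation}
We may assume that $\tau\le\lambda r_0$. If $\|\Delta\|=r_0$, then \eqref{eq:stab} gives $\|\cR(\theta^*+\Delta)\|\ge3\lambda r_0$, and \eqref{eq:rem} gives $\|\cJ_{\theta^*}\Delta\|\ge2\lambda\|\Delta\|$. By linearity, the last bound holds for every $\Delta$. A second use of \eqref{eq:rem} proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}

Let $F$ be a member of the pseudorandom family. Let $D$ be any constant that is at least the depth of its circuit. Put $m=D+5$ and $L=m+2$, and let $2\le\delta\le n$. In this section, ``polynomial'' means polynomial in $n$, uniformly in $\delta$ and in the key.

We build a GCN in which a rare flagged node broadcasts a random string, and the nodes around it evaluate $F$ on that string. We then show that the labels can be computed with an oracle for $F$, that the network is admissible, and that predicting the labels requires predicting $F$.

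\subsection{The network}

We use $S$ in place of $T$, take $a=(1,\dots,1)$, and normalize at the end. We call the $K=d$ coordinates \emph{wires}. There is a \emph{flag} wire $0$, and there are \emph{data} wires $1,\dots,n$. All other wires are \emph{auxiliary}. These are the \emph{shadows} $0',\dots,n'$, an \emph{alarm} $\mathsf a$, a \emph{switch} $\mathsf s$, a \emph{result} $\mathsf r$, a \emph{verdict} $\mathsf v$, and two \emph{gate} wires for each gate of the circuit. The gate wires and the verdict are called \emph{secret}.

In layers $2,\dots,L$, a wire with no stated rule follows $h_j\leftarrow\phi(Sh_j)=Sh_j$. Right-hand sides refer to the previous layer. The numbers $B$ and $B'$ and the polynomially large numbers $R_1$ and $R_2$ are chosen below. Put $Z=Sx/\sqrt{1+\delta}$.

\begin{description}
\item[Layer 1.] Set $h_i=R_1\phi(Z_i-B')$ on the data wires, and $h_j=\phi(Z_j-B)$ on all other wires.
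\item[Layer 2.] $h_0\leftarrow\phi(1-Sh_0)$, and $h_{\mathsf a}\leftarrow\phi\big(S\sum_{j\text{ auxiliary}}h_j\big)$.
\item[Layer 3.] Put $Q_0=Sh_0$, and $Q_i=Sh_0+Sh_i$ for $1\le i\le n$. For $0\le i\le n$,
\[
h_i\leftarrow\phi(1-Q_i),\qquad h_{i'}\leftarrow\phi(\tfrac12-Q_i-Sh_{i'}).
\]
Call the new values $c_i$ and $c_{i'}$. Then $0\le c_i\le c_0\le1$. Considering the cases $Q_i\ge\frac12$ and $Q_i<\frac12$ shows that $c_i-2c_{i'}\ge\min\{c_i,1-c_i\}$.
\item[Layer 4.] $h_{\mathsf a}\leftarrow\phi\big(Sh_{\mathsf a}+S\sum_{i=0}^n(h_i-2h_{i'})\big)$.
\item[Layers $4,\dots,D+3$.] A gate of depth $k$ is evaluated in layer $k+3$. Write the gate as $\one\{t\ge1\}=\phi(t)-\phi(t-1)$, where $t$ is an integer affine form in its inputs. In $t$, represent the $i$-th input bit by $h_i$, the constant $1$ by $h_0$, and each earlier gate by the difference of its two wires. The two wires $j_1,j_2$ of the gate follow
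\[
h_{j_1}\leftarrow\phi(St+Sh_{j_1}),\qquad h_{j_2}\leftarrow\phi(St-Sh_0+Sh_{j_2}).
\]
\item[Layer $m-1$.] $h_{\mathsf v}\leftarrow\phi(Sh_{j_1}-Sh_{j_2}+Sh_{\mathsf v}-\frac12)$, where $j_1,j_2$ belong to the output gate.
\item[Layer $m$.] $h_{\mathsf r}\leftarrow\phi(\frac32-Sh_0-R_2Sh_{\mathsf a}-Sh_{\mathsf r}-6Sh_{\mathsf v})$.
\item[Layer $m+1$.] $h_{\mathsf s}\leftarrow\phi(2-Sh_{\mathsf s})$, and $h_j\leftarrow\phi(1-Sh_{\mathsf s}-Sh_j)$ for every secret wire $j$.
\item[Layer $m+2$.] $h_j\leftarrow\phi(1-Sh_{\mathsf s}-Sh_j)$ for every secret wire $j$.
\end{description}

\subsection{Simulation of the labels}

\begin{lemma}\label{lem:sim}
For a large enough polynomial $R_2$, the output $f$ can be computed in polynomial time from the features and an oracle for $F$.
\end{lemma}

\begin{proof}
Call a value \emph{public} if it does not depend on the key. All wires other than the secret wires and the result are public.

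The secret wires are public in the last layer, because $h_j^{m+2}=\phi(1-Sh^{m+1}_{\mathsf s})$. To see this, note that both sides vanish at a node where $Sh^{m+1}_{\mathsf s}\ge1$. At any other node, we have $h^{m+1}_{\mathsf s}<1$ on the whole closed neighborhood. There $Sh^m_{\mathsf s}>1$, and so $h_j^{m+1}=0$.

It remains to compute $h^m_{\mathsf r}$ at a node $u$. Let $\Pi_u$ be the public value obtained by omitting the verdict from the rule of layer $m$. If $\Pi_u=0$, the result is $0$. Suppose that $\Pi_u>0$. Then $(Sh^{m-1}_{\mathsf a})_u<\iota:=3/(2R_2)$. The rules for the alarm give two facts:
\begin{itemize}
\item all auxiliary values of layer 1 in $\cB_{m-1}(u)$ are at most $\iota$;
\item all values $c_i$ in $\cB_{m-3}(u)$ are within $\iota$ of $\{0,1\}$.
\end{itemize}
We also have $(S^{m-3}c_0)_u<\frac32$. So $c_0$ rounds to $1$ at no more than one node $w\in\cB_{m-3}(u)$. If there is such a node, let $\xi\in\{0,1\}^n$ be the rounding of $(c_1,\dots,c_n)$ there. At all other nodes of the ball, every $c_i$ rounds to $0$, since $c_i\le c_0$.

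Replace the $c_i$ by their roundings and the auxiliary values of layer 1 by zero. By homogeneity, each gate evaluated by layer $k+3$ then has, at a node $u'$, the value $(S^k)_{u'w}$ times its Boolean value on $\xi$. At $u'\in\cB_1(u)$, the preactivation of the verdict becomes
\[
(S^{m-4})_{u'w}F(\xi)-\tfrac12,
\]
or $-\frac12$ if there is no $w$. The replacement changes this preactivation by at most $\iota$ times a polynomial that does not involve $R_2$. Choose $R_2$ so that the change is at most $\frac14$ and $\iota<\frac14$.

If there is no $w$, or if $F(\xi)=0$, then the true verdict vanishes on $\cB_1(u)$ and the result is $\Pi_u$. If $F(\xi)=1$, then some $u'\in\cB_1(u)$ has $(S^{m-4})_{u'w}\ge1$. Its verdict is at least $\frac14$, and the result is $0$. So one oracle call determines the result at $u$. Finally, $f$ is a public value plus $(S^2h^m_{\mathsf r})_o$.
\end{proof}

\subsection{Admissibility}

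The entries of $Z$ are standard Gaussian, and different wires are independent. On one wire, two distinct nodes have correlation between $0$ and $2/(1+\delta)\le2/3$.

Consider the flag and auxiliary entries of $Z$ on $\cB_{L-1}(o)$. Let $E_\emptyset$ be the event that all of them are at most $B$. Let $E_{j,w}$ be the event that the entry of wire $j$ at node $w$ lies in $[B+2,B+3]$ and all the others are at most $B$. Given that entry, the others have mean at most $2B/3+2$ and variance at most $1$. Take $B=C\sqrt{\log n}$ with $C$ large. A union bound shows that $\Pr(E_\emptyset)\ge\frac12$ and that each $E_{j,w}$ has at least inverse polynomial probability.

Choose $B'$ so that, in layer 1, a given data wire vanishes on all of $\cB_2(o)$ with probability in $[\frac13,\frac23]$. On $E_{0,w}$, the flag in layer 2 is $0$ on $\cB_1(w)$ and $1$ elsewhere. Hence $c_0$ is the indicator of $w$.

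\begin{lemma}\label{lem:adm}
After normalization, the network is $M$-admissible for a polynomial $M$.
\end{lemma}

\begin{proof}
The first weight matrix is diagonal. Every later one is the sum of a diagonal matrix $A_0$ with entries $\pm1$ and a polynomially bounded off-diagonal matrix $A_1$. Within one layer, the longest chain of dependencies is from a shadow to a data wire to the flag. So $(A_0^{-1}A_1)^3=0$, and the inverse of $A_0+A_1$ is polynomially bounded. Passing to $T$ and normalizing the rows rescales the neurons by factors that are polynomially bounded above and below. This gives the conditions on $W_\ell$ and $a$.

For \eqref{eq:live}, a data neuron in layer 1 or 2 is off with probability at least $\frac13$. It is on with probability at least $1/(3|\cB_2(o)|)$. For every other neuron $j$ at the root, the table gives an event on which it is on and an event on which it is off. Here $N_i$ is the event that data wire $i$ vanishes on $\cB_2(o)$ in layer 1, and $N_0$ is the sure event.
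\begin{center}
\begin{tabular}{llll}
\hline
wire & layers & on & off\\
\hline
flag & $1$ & $E_{0,o}$ & $E_\emptyset$\\
flag & $2$ & $E_\emptyset$ & $E_{0,o}$\\
shadows & $1,2$ & $E_{j,o}$ & $E_\emptyset$\\
$i$ and $i'$, $0\le i\le n$ & $\ge3$ & $E_{0,o}\cap N_i$ & $E_\emptyset$\\
alarm & all & $E_{j,o}$ & $E_\emptyset$\\
result & $<m$ & $E_{j,o}$ & $E_\emptyset$\\
result & $\ge m$ & $E_\emptyset$ & $E_{j,o}$\\
switch and secret wires & $\le m$ & $E_{j,o}$ & $E_\emptyset$\\
switch & $m+1,\ m+2$ & $E_\emptyset$ & $E_{\mathsf s,o}$\\
secret wires & $m+1$ & $E_\emptyset$ & $E_{\mathsf s,o}$\\
secret wires & $m+2$ & $E_{\mathsf s,o}$ & $E_\emptyset$\\
\hline
\end{tabular}
\end{center}
To check the table, note that all $c_i$ and $c_{i'}$ vanish on $E_\emptyset$, and also on $E_{j,o}$ when $j$ is auxiliary. On $E_{j,o}$, wire $j$ starts with a value of at least $2$ at the root, and the default rule spreads a value of at least $2$ by one step per layer. All events in the table have at least inverse polynomial probability.
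\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix a node $w$ at distance $L-3$ from $o$. Let $E$ be the event that $E_{0,w}$ holds and that no data value of layer 1 in $\cB_2(w)$ lies in $(0,1)$. Each data value lies in $(0,1)$ with probability at most $1/R_1$. For a large polynomial $R_1$, the event $E$ therefore has at least inverse polynomial probability.

On $E$, the vector $\xi=(c_1,\dots,c_n)$ at $w$ is Boolean and the alarm is zero. Given $E$, the bits of $\xi$ are independent, and each equals $1$ with probability in $[\frac14,\frac34]$. Exactly one node $u\in\cB_2(o)$ is within distance $m-3$ of $w$. It satisfies $(S^2)_{ou}=(S^{m-3})_{uw}=1$ and $\Pi_u=\frac12$. The proof of Lemma~\ref{lem:sim} thus shows that
\begin{equation}\label{eq:reveal}
f=f^{\rm pub}-\tfrac12F(\xi)\qquad\text{on }E,
\end{equation}
where $f^{\rm pub}$ is public.

Take $M=n^C$, with $C$ so large that $M\ge K$, Lemma~\ref{lem:adm} holds, and $16M^{-2}\le\Pr(E)/100$. Put $c_L=1/C$, so that $\delta\le M^{c_L}$ means $\delta\le n$. Suppose that a learner as in the theorem exists.

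Given an oracle, we run the learner, within its time bound, on Gaussian features with labels computed as in Lemma~\ref{lem:sim}. We then draw a fresh input conditioned on $E$, by rejection sampling. We guess the value of the oracle at $\xi$ by rounding $2(f^{\rm pub}-\hat f)$, and we accept if the guess is correct. All of this can be done by a polynomial-size circuit, with the Gaussians generated to exponentially small error.

Suppose that the oracle belongs to the pseudorandom family. Then $\|\hat f-f\|_2\le1/M$ with probability $0.9$. In that case, $\Pr\{|\hat f-f|\ge\frac14\mid E\}\le0.01$. By \eqref{eq:reveal}, we accept with probability at least $0.89-o(1)$.

Suppose instead that the oracle is uniformly random. The string $\xi$ takes any given value with probability at most $(3/4)^n$. With probability $1-o(1)$, it is not among the polynomially many earlier queries. We then accept with probability at most $\frac12+o(1)$. This contradicts pseudorandomness.
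\end{proof}

\end{document}
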